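\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\risk}{\mathcal R}
\newcommand{\gap}{\mathsf{Gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ii}{\mathbf i}

\begin{document}

\title[The statistical price of acceleration]{The statistical price of acceleration in unrolled sparse recovery networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many examples are needed to learn a $d\times d$ orthogonal dictionary by training through $L$ iterations of a sparse recovery algorithm. For iterative soft thresholding (ISTA), it is known that $O(d^2\log L)$ examples suffice. We prove that with Nesterov's momentum (FISTA), which adds no trainable parameter, the sample complexity becomes $\Theta(d^2L)$ for $\log d\lesssim L\le d$. We also prove that the logarithm in the bound for ISTA cannot be removed: the sample complexity is $\Theta(d^2\log L)$ for $d^{40}\le L\le e^d$. For suitable ranges of the threshold, the lower bounds hold for all estimators, with noiseless measurements, and for every measurement matrix with between $d/4$ and $3d/4$ orthonormal rows. The main step is to show that Nesterov's method, run on convex functions of three variables, can read $\Omega(L)$ bits from one real parameter with a constant margin.
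\end{abstract}

\maketitle

\section{Introduction}
In compressed sensing, a signal $x\in\R^d$ is to be recovered from measurements $y=Ax$, where $A\in\R^{p\times d}$ is known and $p<d$. A standard approach is to choose an orthogonal dictionary $\Phi\in O(d)$, minimize
\begin{equation}\label{lasso}
\tfrac12\|y-A\Phi z\|^2+\lambda\|z\|_1
\end{equation}
over $z$, and return $\Phi z$. When $\|A\|_{\sf op}=1$, the usual algorithms take the form
\begin{equation}\label{iter}
z_{\ell+1}=S_\lambda\big(\hat z_\ell+\Phi^\top A^\top(y-A\Phi\hat z_\ell)\big),\qquad
\hat z_\ell=z_\ell+\beta_\ell(z_\ell-z_{\ell-1}),
\end{equation}
where $z_0=z_{-1}=0$ and $S_\lambda$ is soft thresholding. Taking $\beta_\ell=0$ gives ISTA \cite{DDD}, whose objective error after $L$ steps is $O(1/L)$. Nesterov's momentum $\beta_\ell\approx1-3/\ell$ gives FISTA \cite{BT}, whose error is $O(1/L^2)$.

\subsection{Learning the dictionary through the algorithm}
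Following \cite{GL}, one can regard $L$ steps of \eqref{iter} as a neural network and fit it to example signals. Networks built on FISTA appear for instance in \cite{MB,XDY}. We use the model of \cite{BRS}, in which all layers share the dictionary and the decoder is
\[
h_\Phi(y)=\Pi(\Phi z_L),
\]
with $\Pi$ the projection onto the unit ball. The examples $x_1,\dots,x_n$ are drawn independently from an unknown distribution $\mu$ on that ball. A decoder $h$ has risk $\risk(h)=\int\|h(Ax)-x\|\,\mu({\rm d}x)$, and $\risk_n(h)$ denotes its empirical risk.

For ISTA, Behboodi, Rauhut and Schnoor \cite{BRS} bound the generalization gap, uniformly in $\Phi$, by a quantity of order $\sqrt{d^2\log(L)/n}$; see also the recent survey \cite{CMR}. Their proof relies on each layer being nonexpansive. Momentum destroys this property, and the same argument then gives only $\sqrt{d^2L/n}$.

The number of parameters does not depend on $L$, and both algorithms solve the same convex problem. One could therefore suspect that both depth factors are artifacts of the analysis. To our knowledge, it has remained open whether either one is needed.

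\subsection{Main contributions}
We show that both are needed. At a small constant accuracy, the sample complexity is
\[
\Theta(d^2L)\ \text{ for FISTA},\qquad\Theta(d^2\log L)\ \text{ for ISTA},
\]
in the ranges $\log d\lesssim L\le d$ and $d^{40}\le L\le e^d$ respectively. In these ranges we also determine the worst-case generalization gap up to constants, for every $n$. The lower bounds apply to all estimators. They do not rely on a badly conditioned $A$, and cover for example subsampled Hadamard matrices and random orthogonal projections.

ISTA at depth $L^2$ has the same optimization guarantee as FISTA at depth $L$. Thus acceleration divides the depth by $L$, but can multiply the required number of examples by $L/\log L$.

\subsection{Related work}
The upper bound of \cite{BRS} was extended to general patterns of weight sharing in \cite{SBR}. For an unrolled accelerated solver, \cite{KP} gives an upper bound that grows like $\sqrt L$. Chen et al.\ \cite{CZRS} compare gradient descent and Nesterov's method as network layers, through upper bounds for strongly convex quadratic objectives. None of these works gives a matching lower bound.

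The closest work on the optimization side is by Attia and Koren \cite{AK}. They show that Nesterov's method can be exponentially sensitive to its initial point. We use their mechanism of amplification: a step in a region of high curvature turns a difference in position into a difference in velocity. Sensitivity alone gives no statistical lower bound, since a monotone function of one parameter can be arbitrarily steep and still define a simple class. We must also fold the parameter range $\Omega(L)$ times and make each fold visible at constant scale.

Storing many bits in one weight is a classical way to bound the VC dimension from below \cite{BMM,KS,BHLM}. Those constructions use layers with freely chosen, expanding weights, whereas our layers are steps of a convex solver. Our use of nested intervals is the usual horseshoe argument, and the sensitivity of repeated impacts is also classical \cite{H}. The construction for ISTA is related to the exponentially long lasso paths of \cite{MY}.

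\subsection{Outline of the paper}
Section \ref{sec:main} states the results. Both lower bounds follow from a general theorem, given in Section \ref{sec:gen}. Section \ref{sec:end} lists some remaining questions, and Appendix \ref{sec:proofs} contains the proofs.

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, the standard basis is $\ii_1,\ii_2,\dots$, and $q^i$ is the $i$-th coordinate of a vector $q$. We write $s_+=\max(s,0)$. The map $\clip_\lambda$ truncates each coordinate to $[-\lambda,\lambda]$, so that $S_\lambda={\rm id}-\clip_\lambda$. For any sequence $(q_\ell)$ we set $\hat q_\ell=q_\ell+\beta_\ell(q_\ell-q_{\ell-1})$. The positive constants $c,C$, and those implicit in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, do not depend on $A,d,L,n$ or $\lambda$. They may depend on the fixed sequence $(\beta_\ell)$.

\section{Sample complexity of unrolled networks}\label{sec:main}
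We work with the following measurement matrices.

\begin{assumption}\label{HA}
$AA^\top=I_p$ and $d/4\le p\le3d/4$.
\end{assumption}

Acceleration enters through the next condition.

\begin{assumption}\label{HB}
$\beta_\ell\in[0,1]$ for all $\ell$, and $\ell(1-\beta_\ell)\to3$.
\end{assumption}

\begin{remark}
Under H\ref{HA}, the unit step in \eqref{iter} is the standard step size. Condition H\ref{HB} holds for the momentum of \cite{BT}, and for $\beta_\ell=(\ell-1)_+/(\ell+2)$.
\end{remark}

We measure statistical difficulty in two ways. The worst-case generalization gap is
\[
\gap_n=\sup_\mu\ \E\sup_{\Phi\in O(d)}|\risk(h_\Phi)-\risk_n(h_\Phi)|.
\]
The sample complexity $n_\star(\epsilon)$ is the least $n$ for which some estimator $\tilde h$ satisfies $\E\risk(\tilde h)\le\inf_\Phi\risk(h_\Phi)+\epsilon$ for all $\mu$. The estimator may return any decoder.

\subsection{Upper bounds}
We record the upper bounds for comparison. The one for ISTA is due to \cite{BRS}.

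\begin{proposition}\label{prop:up}
Assume H\ref{HA}. Set $V=d^2\log(2L)$ if $\beta_\ell\equiv0$, and $V=d^2L$ under H\ref{HB}. Then for all $\lambda>0$, $n\ge1$ and $\epsilon\in(0,1]$, we have $\gap_n\le C\sqrt{V/n}$ and $n_\star(\epsilon)\le CV/\epsilon^2$.
\end{proposition}
\begin{proof}See Section \ref{pf:up}.\end{proof}

\subsection{Lower bounds}
Our main result concerns the accelerated network.

\begin{theorem}\label{thm:fista}
Assume H\ref{HA} and H\ref{HB}. There are constants $c,C$ such that, if $d\ge C$, $L\ge C\log d$ and $C/L\le\lambda\le c/\sqrt L$, then
\begin{equation}\label{LB}
\gap_n\ge c\min\big(1,\sqrt{V/n}\big)\ \text{ for all }n\ge1,\qquad\text{and}\qquad n_\star(c)\ge cV,
\end{equation}
with $V=d^2\min(L,d)$.
\end{theorem}
\begin{proof}See Section \ref{pf:fista}.\end{proof}

\begin{theorem}\label{thm:ista}
Assume H\ref{HA} and $\beta_\ell\equiv0$. There are constants $c,C$ such that, if $d\ge C$, $L\ge d^{40}$ and $d^{-2}\le\lambda\le c/\sqrt d$, then \eqref{LB} holds with $V=d^2\min(\log L,d)$.
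\end{theorem}
\begin{proof}See Section \ref{pf:ista}.\end{proof}

Three comments are in order. (a) Since $\gap_n\le2$, the theorems match the upper bounds when $L\le d$ and $L\le e^d$ respectively. (b) The accelerated network has fewer than $d^2$ parameters, but its sample complexity is of the order of the parameter count of a network with a separate dictionary in each layer. (c) These are worst-case statements. The distributions we construct are not sparse signal models, and our constants are poor. The results show that any better guarantee must use further assumptions.

Combining Theorem \ref{thm:fista} with Proposition \ref{prop:up} compares the two algorithms at equal optimization guarantees.

\begin{corollary}
Under the conditions of Theorem \ref{thm:fista}, let $L\le d$. At a sufficiently small constant accuracy, the sample complexity of FISTA at depth $L$ is at least $cL/\log L$ times that of ISTA at depth $L^2$.
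\end{corollary}

\section{A general lower bound}\label{sec:gen}
Both theorems reduce to a problem with a single real parameter $\theta$. For $k=1,\dots,D$, consider convex functions on $\R^r$ of the form
\begin{equation}\label{prog}
F_{k,\theta}(q)=\langle g,q\rangle+\frac\kappa2(q^1)^2-\theta q^1+\frac12\sum_{j=1}^J\big(\langle e_j,q\rangle+b_{jk}\big)_+^2,
\end{equation}
where $\kappa>0$. Only the offsets $b_k=(b_{jk})_{j\le J}$ depend on $k$. The \emph{run} on $F_{k,\theta}$ is the sequence
\[
q_{\ell+1}=\hat q_\ell-\nabla F_{k,\theta}(\hat q_\ell),\qquad q_0=q_{-1}=0.
\]
The last part of the next assumption says that $\theta$ stores $D$ bits, and that the $k$-th run displays the $k$-th bit. The other parts are size conditions.

\begin{assumption}\label{HC}
There are $C_0\ge1$, $\gamma\in(0,1]$, $\varrho>0$, $\omega\in[0,\infty)^r$, $q_\star\in\R^r$, and a number $\theta_\sigma$ for each $\sigma\in\{\pm1\}^D$, such that the following hold.
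\begin{enumerate}
\item We have $r,J,D\le d/40$, $|\theta_\sigma|\le\varrho\sqrt\kappa/d^2$ and $\kappa\,\ii_1\ii_1^\top+\sum_je_je_j^\top\preceq\frac34I$. Each of
\[
\frac{\|g\|}\varrho+\sum_j\|e_j\|,\qquad\Big(\|b_1\|^2+\sum_k\|b_k-b_1\|^2\Big)^{1/2},\qquad\sum_i\omega_i,\qquad\|q_\star\|
\]
is at most $C_0$.
\item For all $\sigma,k$, the run on $F_{k,\theta_\sigma}$ satisfies, for all $\ell<L$ and all $i,j$,
\[
|\hat q_\ell^i|\le\omega_i,\qquad\sqrt\kappa\,|\hat q^1_\ell|\le\varrho/2,\qquad\langle e_j,\hat q_\ell\rangle+b_{jk}\le2\varrho.
\]
\item The same run satisfies $\gamma\le\sigma_k(q_L^r-q_\star^r)\le C_0$ and $\sum_{i<r}|q_L^i-q_\star^i|\le\gamma/8$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:gen}
Assume H\ref{HA} and H\ref{HC}. There are $\tau,c\in(0,1)$ and $C$, depending only on $(C_0,\gamma)$, such that if $d\ge C$, $\varrho^2(J+r)\le c$ and $\lambda=\tau\varrho/4$, then \eqref{LB} holds with $V=d^2D$.
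\end{theorem}
\begin{proof}See Section \ref{pf:gen}.\end{proof}

\subsection{Sketch of the proofs}
Theorem \ref{thm:gen} rests on the following form of the known relation between soft thresholding and Huber regression (see \cite{SO}). Fix a matrix $\mathsf K$ whose columns are an orthonormal basis of $\ker A$.

\begin{lemma}\label{lem:ker}
Assume H\ref{HA}. Let $[E,B]$ be an orthogonal matrix, where $B$ has $p$ columns, and set $\Phi=\mathsf KE^\top+A^\top B^\top$. Then $\Phi\in O(d)$, and $q_\ell=E^\top z_\ell$ satisfies
\begin{align}
q_{\ell+1}&=\hat q_\ell-E^\top\clip_\lambda(E\hat q_\ell+By),\label{ker1}\\
\Phi z_L&=\mathsf Kq_L+A^\top y-A^\top B^\top\clip_\lambda(E\hat q_{L-1}+By).\label{ker2}
\end{align}
\end{lemma}
\begin{proof}
The matrix $\Phi=[\mathsf K,A^\top][E,B]^\top$ is orthogonal, and $A\Phi=B^\top$. Since $I-BB^\top=EE^\top$, \eqref{iter} reads $z_{\ell+1}=S_\lambda(E\hat q_\ell+By)$. Multiply by $E^\top$ and by $B^\top$.
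\end{proof}

So the network runs a gradient method on a sum of Huber functions, whose directions and offsets are set by $\Phi$. We use this freedom to reproduce \eqref{prog}, with the input selecting $k$ and one of about $d^2$ stored values of $\theta$.

For ISTA, we then build a strongly convex function whose minimizer lists $D$ iterates of a tent map. Its condition number is exponential in $D$, which allows $D\asymp\log L$.

For FISTA we use three variables. A \emph{clock} slides down a slope and switches on terms of \eqref{prog} one after another. These terms apply a prescribed sequence of forces to a \emph{register}, pushing it against a wall so that its dependence on $\theta$ is stretched and folded every $O(1)$ steps. At a time chosen by $k$, one bit of the register decides whether a \emph{ball} receives a polynomially small kick. The ball then bounces a fixed number of times, and each bounce multiplies the effect of the kick by a factor of order $L$.

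\section{Concluding remarks}\label{sec:end}
Two algorithms for the same convex problem, with the same trainable parameters, can have sample complexities whose dependence on the depth differs exponentially. Our bounds do not match for FISTA when $L\gg d$, nor for ISTA outside the range $d^{40}\le L\le e^d$. It would be useful to know whether restarting or a monotonicity safeguard can keep the accelerated rate and restore a logarithmic dependence on depth. Another question is which assumptions on the signal distribution have the same effect.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:gen}}\label{pf:gen}
Constants in this proof depend only on $(C_0,\gamma)$. Let $M=\lfloor d/40\rfloor$, and let $\mathcal I$ be the set of triples $(i,j,k)$ with $i\le M$, $j<M$ and $k\le D$. Then $|\mathcal I|\asymp d^2D$. Fix $\sigma\in\{\pm1\}^{\mathcal I}$, and let $\theta_{ij}$ be the parameter that H\ref{HC} assigns to $(\sigma_{ijk})_{k\le D}$. We construct a dictionary $\Phi_\sigma$ that displays all these signs.

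\medskip\noindent\emph{Step 1: directions.}
Set
\[
\eta=\sqrt{\kappa/(M-1)},\qquad m=g/\varrho+\sum_je_j-\eta\,\ii_1,\qquad Q=\lceil16(C_0+1)^2\rceil.
\]
Form a matrix $E_0$ with $r$ columns as follows. It has $J$ \emph{unit rows} $e_j$, $M$ \emph{selector rows} equal to $\eta\,\ii_1$, and $Q$ \emph{constant rows} equal to $m/Q$. For $M\ge17$, the sum $\Sigma$ of the outer products of these rows is at most $\frac78I$. Let $U=((I-\Sigma)/2)^{1/2}$, and append the $2r$ rows of $U$ and $-U$, called \emph{padding rows}. Then $E_0^\top E_0=I$, $\|U\|_{\sf op}\le1$ and $\|U^{-1}\|_{\sf op}\le4$.

\medskip\noindent\emph{Step 2: offsets.}
We define $N=2M+D$ vectors indexed by the rows of $E_0$. Entries that are not mentioned are zero.
\begin{itemize}
\item $w_0$ has entries $b_{j1}-\varrho$ on the unit rows, and $\varrho+C_0\|m\|$ on the constant rows.
\item For $i\le M$, $w_{1,i}$ has entry $\theta_{ij}/\eta$ on selector $j<M$. Its entry on selector $M$ makes the entries sum to zero.
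\item For $j<M$, $w_{2,j}$ has entry $2\varrho$ on selector $j$.
\item For $k\le D$, $w_{3,k}$ equals $b_k-b_1$ on the unit rows.
\end{itemize}
Since $|\theta_{ij}|/\eta\le\varrho\sqrt M/d^2$, the entries of $w_{1,i}$ are at most $\varrho/2$ in absolute value, and $\sum_i\|w_{1,i}\|^2\le\varrho^2$.

Next we fill in the padding rows. Give each of these vectors $w$ the padding entries $(\alpha(w),-\alpha(w))$, where $\alpha(w)=-\frac12U^{-1}E_0^\top w$ is computed before the change. The resulting vector is orthogonal to the columns of $E_0$. Then add $(\pi,\pi)$ to the padding entries of $w_0$, where
\[
\pi^s=\varrho+\sum_{i\le r}|U_{si}|\omega_i+\max_{(i,j,k)\in\mathcal I}\big|\alpha(w_0)^s+\alpha(w_{1,i})^s+\alpha(w_{2,j})^s+\alpha(w_{3,k})^s\big|.
\]
This preserves orthogonality. Here $\alpha(w_{1,i})=0$, the vector $\alpha(w_{2,j})$ does not depend on $j$, and $\sum_k\|\alpha(w_{3,k})\|^2\le C$. With H\ref{HC}(1) and $\varrho^2(J+r)\le1$, this gives $\|\pi\|\le C$. Hence the matrix $W$ with these $N$ columns satisfies $E_0^\top W=0$ and $\|W\|_{\sf op}\le C_1$.

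Let $w=w_0+w_{1,i}+w_{2,j}+w_{3,k}$, and let $q$ be one of the points $\hat q_\ell$, $\ell<L$, of the run on $F_{k,\theta_{ij}}$. We evaluate $\clip_\varrho(E_0q+w)$ using H\ref{HC}(2). On unit row $s$ it equals $(\langle e_s,q\rangle+b_{sk})_+-\varrho$. On the constant rows, the padding rows and selector $j$, it equals $\varrho$. The other selectors are not truncated, and their entries sum to $(M-1)\eta q^1-\theta_{ij}/\eta$. The contributions of $U$ and $-U$ cancel, and the choice of $m$ gives
\begin{equation}\label{sim}
E_0^\top\clip_\varrho(E_0q+w)=\nabla F_{k,\theta_{ij}}(q),\qquad\|\clip_\varrho(E_0q+w)\|\le C\varrho\sqrt{J+r}.
\end{equation}

\medskip\noindent\emph{Step 3: the dictionary.}
For $\tau\le1/C_1$, the columns of
\[
\begin{pmatrix}E_0\\0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\tau W\\(I-\tau^2W^\top W)^{1/2}\end{pmatrix}
\]
together form an orthonormal family. They use $J+M+Q+2r+N\le d/4\le p$ coordinates, and we extend them by zeros to $\R^d$. Let $E$ consist of the first group, followed by $d-p-r$ standard basis vectors on unused coordinates. Let $B$ consist of the second group, followed by any completion to an orthonormal basis. Lemma \ref{lem:ker} defines $\Phi_\sigma$.

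For $\iota=(i,j,k)$, let $y_\iota\in\R^p$ have entries $1/4$ at the positions of $w_0,w_{1,i},w_{2,j},w_{3,k}$, and zeros elsewhere. It does not depend on $\sigma$. Recall that $\lambda=\tau\varrho/4$. By \eqref{ker1}, \eqref{sim} and induction, on input $y_\iota$ we have $E^\top z_\ell=\frac\tau4q_\ell$, where $(q_\ell)$ is the run on $F_{k,\theta_{ij}}$ extended by zeros.

On the $N$ lower coordinates, $By_\iota$ is within $\tau^2C_1^2$ of a vector with four nonzero entries. So \eqref{ker2} and \eqref{sim} give
\[
\big\|\Phi_\sigma z_L-A^\top y_\iota-\tfrac\tau4\mathsf Kq_L\big\|\le C\tau\varrho\sqrt{J+r}+2\lambda+\tau^2C_1^2\le\frac{\tau\gamma}{16},
\]
once $\tau$ and $\varrho^2(J+r)$ are small enough. Define the signals
\[
x_\iota^\pm=A^\top y_\iota+\tfrac\tau4\mathsf K(q_\star\pm C_0\ii_r),
\]
which satisfy $Ax^\pm_\iota=y_\iota$. Since $\|y_\iota\|=1/2$, for small $\tau$ these signals and $\Phi_\sigma z_L$ lie in the unit ball. Put $a=\tau C_0/4$ and $\Gamma=\tau\gamma/8$. By H\ref{HC}(3),
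\begin{equation}\label{shat}
\|h_{\Phi_\sigma}(y_\iota)-x_\iota^{\sigma_\iota}\|\le a-\Gamma,\qquad\|h_{\Phi_\sigma}(y_\iota)-x_\iota^{-\sigma_\iota}\|\ge a+\Gamma.
\end{equation}

\medskip\noindent\emph{Step 4: the statistical bounds.}
Write $V'=|\mathcal I|$. Let $\mu$ be uniform on the points $x_\iota^+$, and let $n_\iota$ count the occurrences of $x_\iota^+$ in the sample. Choose $\sigma_\iota=+1$ exactly when $n_\iota/n>1/V'$. By \eqref{shat},
\[
(\risk-\risk_n)(h_{\Phi_\sigma})=\sum_\iota\Big(\frac1{V'}-\frac{n_\iota}n\Big)\big(\|h_{\Phi_\sigma}(y_\iota)-x_\iota^+\|-a\big)\ge\Gamma\sum_\iota\Big|\frac1{V'}-\frac{n_\iota}n\Big|.
\]
The binomial variable $n_\iota$ has mean absolute deviation at least $c\min(n/V',\sqrt{n/V'})$. This proves the bound on $\gap_n$.

Now draw $\sigma$ uniformly, and let $\mu$ be uniform on the points $x_\iota^{\sigma_\iota}$. By \eqref{shat}, $\inf_\Phi\risk(h_\Phi)\le a-\Gamma$. A test index is absent from the sample with probability at least $1-n/V'$. In that case its sign is uniform given the sample and the test measurement. Since $\|x_\iota^+-x_\iota^-\|=2a$, any estimator then has expected loss at least $a$. Its average excess risk is therefore at least $\Gamma-an/V'$, which is at least $\Gamma/2$ for $n\le\Gamma V'/(2a)$. \qed

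\subsection{Proof of Proposition \ref{prop:up}}\label{pf:up}
We bound the effect of a change of parameter one layer at a time, as is done in \cite{BRS} for nonexpansive layers and in \cite{ALZ} for layers that may expand. Let $T_\Phi$ be the map $\hat z_\ell\mapsto z_{\ell+1}$, with $\|y\|\le1$. It is nonexpansive, and $\|T_\Phi z\|\le\|z\|+1$. If $\|\Phi-\Phi'\|_{\sf op}=\epsilon$, then $\|T_\Phi z-T_{\Phi'}z\|\le\epsilon(2\|z\|+1)$.

Without momentum, induction gives $\|z_\ell\|\le\ell$ and $\|z_\ell-z'_\ell\|\le\epsilon\ell^2$. With momentum, we use $\|\hat z_\ell\|\le3\max(\|z_\ell\|,\|z_{\ell-1}\|)$, and the same inequality for differences. This gives $\|z_\ell\|\le(3^\ell-1)/2$ and $\|z_\ell-z'_\ell\|\le\epsilon\ell3^\ell$. Hence the loss is $\Lambda$-Lipschitz in $\Phi$, with $\Lambda=2L^2$ and $\Lambda=6^L$ respectively.

The losses take values in $[0,2]$. By a volume argument, their covering numbers in the supremum norm satisfy $\mathcal N(u)\le(1+2\Lambda/u)^{d^2}$. Symmetrization and Dudley's inequality \cite[Chapters 4 and 5]{W} give
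\[
\gap_n\le\frac C{\sqrt n}\int_0^2\sqrt{\log(2\mathcal N(u))}\,{\rm d}u\le C\sqrt{d^2\log(\Lambda)/n}.
\]
An empirical risk minimizer has expected excess risk at most $2\gap_n$. \qed

\subsection{Proof of Theorem \ref{thm:ista}}\label{pf:ista}
Let
\[
\Psi(a,s,s')=(a-s)_+^2+(-a-s')_+^2+s^2+s'^2+(s+s')^2.
\]
For $a\ge0$, its gradient in $(s,s')$ vanishes at $(2a/5,-a/5)$, and the case $a\le0$ is symmetric. Thus its minimum over $(s,s')$ is $3a^2/5$, and $s+s'=|a|/5$ at the minimizer.

Take variables $\zeta=(a_0,s_1,s_1',\dots,s_D,s_D',v)\in\R^r$, with $r=2D+2$, and abbreviate $a_m=15(s_m+s_m')-2$ for $m\ge1$. Define
\begin{multline*}
G_{k,\vartheta}(\zeta)=(a_0-\vartheta)^2+\sum_{m=1}^D135^{-m}\Big[\Psi(a_{m-1},s_m,s_m')-\tfrac35a_{m-1}^2\Big]\\
+\sum_{m=1}^D\big(|a_m-v|-2\cdot\mathbf 1_{\{m\ne k\}}\big)_+^2.
\end{multline*}
Every term is nonnegative. The two inverse branches of $a\mapsto3|a|-2$ map $[-1,1]$ onto $\pm[1/3,1]$. So for every $\sigma\in\{\pm1\}^D$ there is $\vartheta\in[-1,1]$ whose $m$-th iterate lies in $\sigma_m[1/3,1]$ for $1\le m\le D$. For this $\vartheta$, the function $G_{k,\vartheta}$ vanishes at a point of $[-1,1]^r$ at which each $a_m$ is that iterate and $v=a_k$.

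Since $(s_m+s_m')^2=(a_m+2)^2/225$ and $\frac35\cdot\frac1{135}=\frac1{225}$, the negative squares telescope. Up to a constant, the first line of $G_{k,\vartheta}$ equals
\begin{multline*}
\tfrac{224}{225}a_0^2-2\vartheta a_0+\tfrac1{225}135^{-D}a_D^2\\
+\sum_{m=1}^D135^{-m}\Big[(a_{m-1}-s_m)_+^2+(-a_{m-1}-s_m')_+^2+s_m^2+s_m'^2+\tfrac4{225}a_m\Big].
\end{multline*}
The second line is convex and contains the term $(a_k-v)^2$. Hence $G_{k,\vartheta}$ is strongly convex, with modulus at least $c\,135^{-D}$. Also $G_{k,\vartheta}(0)\le6$.

Set
\[
D=\Big\lfloor\min\Big(\frac d{400},\frac{\log L}{20\log135}\Big)\Big\rfloor,\qquad T=135^Dd^2,
\]
so that $L\ge T^{10}$. Let $F(q)=T^{-8}G_{k,\vartheta}(Tq^1,\dots,Tq^{r-1},q^r)$. Splitting two-sided squares into two one-sided squares puts $F$ in the form \eqref{prog}, up to a constant, with $J=8D+2$ and
\[
\|e_j\|=O(T^{-3}),\quad|b_{jk}|=O(T^{-4}),\quad\|g\|=O(T^{-7}),\quad\kappa\asymp T^{-6},\quad\theta=2T^{-7}\vartheta.
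\]

For large $d$, $F$ is $1$-smooth and $T^{-9}$-strongly convex, and its minimizer has norm at most $2$. So the run stays in the ball of radius $4$ and ends within $2e^{-T}$ of the minimizer. It also decreases $F$. By strong convexity of $G_{k,\vartheta}$, its first $r-1$ coordinates therefore stay $O(135^{D/2}/T)$, and these bounds sum to $O(d^{-2})$.

It follows that, for large $d$, H\ref{HC} holds with $q_\star=0$, $\gamma=1/4$, $C_0=5$ and any $\varrho\ge d^{-2}$. Apply Theorem \ref{thm:gen} with $\varrho=4\lambda/\tau$. The bound $\lambda\le c/\sqrt d$ makes $\varrho^2(J+r)$ small enough. \qed

\subsection{Proof of Theorem \ref{thm:fista}}\label{pf:fista}
Here $o(1)$ refers to $L\to\infty$. Let $\phi(s)=s$ for $s\ge0$, and $\phi(s)=s/3$ for $s<0$. This is a gradient step on the wall $\frac13(-s)_+^2$. By H\ref{HB},
\begin{equation}\label{prodbeta}
\prod_{\ell<j\le\ell'}\beta_j=(\ell/\ell')^{3+o(1)}\qquad\text{for }cL\le\ell\le\ell'\le L.
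\end{equation}
Summing these products shows that the solution of $s_{\ell+1}=\hat s_\ell+1$, $s_0=s_{-1}=0$, has increments $(1+o(1))\ell/4$ and values $(1+o(1))\ell^2/8$ when $\ell\asymp L$. We analyze the ball and the register separately, and then couple them.

\begin{lemma}\label{lem:ball}
Let $K\ge2$ be even. There are constants $a,\delta,c_1\in(0,1)$ and $C_1$ such that, for all large $L$, some $v_0\in(0,C_1]$ has the following property. For an integer $\ell_\star\in[aL/2,aL]$ and $0\le\nu\le\delta L^{-K-1}$, let $v^\nu$ solve
\[
v_{\ell+1}=\phi(\hat v_\ell)-L^{-2}-\nu\mathbf 1_{\{\ell=\ell_\star\}},\qquad v_{-1}=v_0.
\]
Then $-C_1/L\le\hat v^\nu_\ell\le C_1$ for $\ell<L$, $0<v_L^\nu\le C_1$, and $v_L^0-v_L^\nu\ge c_1L^{K+1}\nu$.
\end{lemma}

\begin{proof}
\emph{Flights and bounces.} Call step $\ell$ a \emph{contact} if $\hat v_\ell<0$. Between contacts, and apart from the kick, the increments obey $v_{\ell+1}-v_\ell=\beta_\ell(v_\ell-v_{\ell-1})-L^{-2}$. Once nonpositive, they remain negative. Since $\hat v_\ell=v_{\ell+1}+L^{-2}$, a solution of this flight recursion with $\hat v_\ell>0$ at its first and last steps has $\hat v_\ell>0$ throughout. The initial flight is decreasing, with or without the kick.

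A bounce starting at step $\ell\asymp L$ is \emph{regular} if the speed $\varsigma=v_{\ell-1}-v_\ell$ satisfies $\varsigma\asymp1/L$, and the phase $\alpha=-\hat v_\ell/\varsigma$ lies in $[0.7,0.8]$. Using $\beta_\ell=1+O(1/L)$, direct computation gives
\[
(\hat v_{\ell-1},\dots,\hat v_{\ell+3})=\varsigma\Big(1-\alpha,\ -\alpha,\ -1+\frac\alpha3,\ -\frac23+\frac{5\alpha}9,\ -\frac19+\frac{7\alpha}{27}\Big)+O(L^{-2}).
\]
So a regular bounce has exactly three contacts. Its outgoing increment is
\[
v_{\ell+3}-v_{\ell+2}=\varsigma(3+2\alpha)/27+O(L^{-2}),
\]
which is $\varsigma/6+O(L^{-2})$ at phase $3/4$.

\medskip\noindent\emph{The limiting path.} By \eqref{prodbeta} and Riemann sums, in the time $s=\ell/L$ flights and their rescaled increments converge to solutions of $(s^3X')'=-s^3$ and their derivatives. This is the equation of \cite{SBC}. Start from $X(s)=X_0-s^2/8$, and multiply the velocity by $-1/6$ whenever $X$ hits zero. Each flight returns to zero in finite time with nonzero speed. Let $s_1<s_2<\cdots$ be the hitting times. They are proportional to $\sqrt{X_0}$, so we can fix $X_0$ with $s_K<1<s_{K+1}$. Put $a=s_1/2$.

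Suppose that $v_0=X_0+o(1)$, and that the first $k\le K$ bounces of $v^0$ have phase $3/4+o(1)$. Then $v^0$ follows this path until the next contact, or until time $L$ if $k=K$. In particular, these flights last $\Theta(L)$ steps, and all incoming speeds are $\Theta(1/L)$.

\medskip\noindent\emph{Linear response.} Freeze the set of contacts, so that the recursion becomes affine. Consider a perturbation that reaches a bounce with value $\Delta$ and increment $O(|\Delta|/L)$. Its next three values are $\Delta/3$, $-\Delta/9$ and $-5\Delta/27$, up to $O(|\Delta|/L)$. It leaves with increment $-2\Delta/27+O(|\Delta|/L)$. By \eqref{prodbeta}, at the end of the next flight it has
\begin{equation}\label{gain}
\text{value }\Delta'=-\Theta(L)\Delta\qquad\text{and increment }O(|\Delta'|/L).
\end{equation}
By the first part of the proof, a solution of the frozen recursion is a true trajectory if all its bounces are regular and its last flight ends above zero.

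\medskip\noindent\emph{Choice of $v_0$.} Start with $v_0=X_0$. Suppose that the first $k<K$ bounces have phase $3/4+O(1/L)$. Let $\ell$ be the next contact, so that $\hat v_\ell=O(1/L)$. By \eqref{gain}, changing $v_0$ by $\Delta$ changes $\hat v_\ell$ by $(-1)^k\Theta(L^k)\Delta$ in the frozen recursion, and changes the incoming speed by $O(L^{k-1}|\Delta|)$. Some $\Delta=O(L^{-k-1})$ therefore brings the phase at $\ell$ to $3/4+O(1/L)$. The earlier phases move by $O(1/L)$, so the perturbed sequence is a true trajectory. After $K$ adjustments, all $K$ phases are $3/4+O(1/L)$, and $v_L^0\to X(1)>0$.

\medskip\noindent\emph{The kick.} The kick creates a perturbation that reaches the first bounce with value $-\Theta(L)\nu$ and increment $O(\nu)$. By \eqref{gain}, its value is $O(L^K\nu)=O(\delta/L)$ at each bounce. At time $L$ it is $-\Theta(L^{K+1})\nu$, because $K$ is even. For a small constant $\delta$, all bounces remain regular and the final value remains positive. So the frozen solution is $v^\nu$, and the stated bounds follow.
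\end{proof}

We apply Lemma \ref{lem:ball} with $K=26$. Let $P$ be a large absolute integer, chosen in the next proof, and set
\begin{gather*}
R=2P,\qquad\epsilon=L^{-10},\qquad k_0=\lceil2\log_2d\rceil,\\
\epsilon_i=\epsilon\min(1,2^{i-k_0}),\qquad\ell_i=\lceil aL/2\rceil+i(P+4).
\end{gather*}
Let $D=\lfloor c_2\min(L,d)\rfloor$. Under the hypotheses of the theorem, a small enough constant $c_2$ ensures that $\ell_{k_0+D+1}\le aL$, and that the set
\[
\mathcal J=\{0,1,2\}\cup\{\ell_0-1,\dots,\ell_{k_0+D}+2\}
\]
satisfies $2|\mathcal J|+3\le\min(L,d)/40$.

We define \emph{levels} $m_\ell$ and \emph{impulses} $\iota_\ell$. Initially $m_0=0$, $m_1=(1+\beta_1)R\epsilon_0$, and $m_\ell=R\epsilon_0$ for $2\le\ell<\ell_0$. In period $i$, which consists of the steps $\ell_i\le\ell<\ell_{i+1}$, the levels are
\[
0,\quad R\epsilon_i,\quad R\epsilon_i,\quad-R\epsilon_i,\quad\underbrace{R\epsilon_i,\ \dots,\ R\epsilon_i}_{P\text{ times}}.
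\]
The impulse is $\epsilon_i/5$ at step $\ell_i+3$, and zero at all other steps. Finally, let $w=L^{-6}$ and $\chi_\ell=w(1+2|\mathcal J\cap[0,\ell]|)\le3L^{-5}$.

\begin{lemma}\label{lem:reg}
Let $\xi_0=\xi_{-1}=0$ and
\begin{equation}\label{reg}
\xi_{\ell+1}=\phi(m_\ell+\hat\xi_\ell)-\phi(m_\ell)+\iota_\ell+\theta-\chi_\ell(m_\ell+\hat\xi_\ell).
\end{equation}
For large $L$ and every $\sigma\in\{\pm1\}^D$, there is $\theta=\theta_\sigma$ with $|\theta_\sigma|\le16\epsilon_0/\ell_0^2$ such that $|\hat\xi_\ell|\le P\epsilon$ for $\ell\le\ell_{k_0+D}$, and
\[
-\sigma_k\hat\xi_\ell/\epsilon\in[1/5,3/5],\qquad|\xi_\ell|\le\epsilon,\qquad\text{at }\ell=\ell_{k_0+k},\quad1\le k\le D.
\]
\end{lemma}

\begin{proof}
Put $X_i=\hat\xi_{\ell_i}/\epsilon_i$ and $Y_i=(\xi_{\ell_i}-\xi_{\ell_i-1})/\epsilon_i$. Both are continuous in $\theta$. Call a compact interval of admissible values of $\theta$ \emph{good at stage $i$} if $X_i$ maps it onto $[-1,1]$ and $|Y_i|\le5/P$ on it.

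Before step $\ell_0$, induction shows that $|\hat\xi_\ell|\le3\epsilon_0$ and $\xi_{\ell+1}=\hat\xi_\ell+\theta+O(L^{-5}\epsilon_0)$. Hence $Y_0=O(1/L)$, and $X_0=\pm2+o(1)$ at $\theta=\pm16\epsilon_0/\ell_0^2$. So some interval is good at stage $0$.

Let $I$ be good at stage $i$, and measure $\xi$ in units of $\epsilon_i$. First suppose that $Y_i=0$, that $\beta_\ell=1$, and that the last two terms of \eqref{reg} are absent. With $X=X_i$, the values $\xi_{\ell_i+1},\dots,\xi_{\ell_i+4}$ are then
\[
\Big(X,\ X,\ X,\ \frac X3+\frac15\Big)\ \text{ if }X\ge0,\qquad
\Big(\frac X3,\ -\frac X3,\ -X,\ -\frac{5X}9+\frac15\Big)\ \text{ if }X<0.
\]
The last increment is
\[
\psi(X)=\tfrac15-\tfrac23X_+-\tfrac49(-X)_+.
\]
In the actual recursion these four values change by $O(1/P)+o(1)$, where the constant in $O(1/P)$ is absolute. Fix $P\ge400$ so large that, for large $L$, the fourth value $Z$ and the last increment $Z'$ satisfy $|Z|\le1$ and $|Z'-\psi(X_i)|\le1/50$.

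In particular $|Z'|\le1/2$. Thus $|\hat\xi_\ell|\le P$ during the period, and the argument of $\phi$ stays positive in the remaining $P$ steps. With $\rho=\epsilon_{i+1}/\epsilon_i\in\{1,2\}$, we obtain
\[
\rho X_{i+1}=Z+(P+1)Z'+o(1),\qquad\rho Y_{i+1}=Z'+o(1).
\]
Since $\psi(0)=1/5$ and $\psi(\pm1)<-1/5$, we have $X_{i+1}>1$ where $X_i=0$, and $X_{i+1}<-1$ where $X_i=\pm1$.

If a continuous image of a compact interval contains a compact interval $I'$, then some compact subinterval is mapped exactly onto $I'$. Apply this twice. For either prescribed sign of $X_i$, we find a subinterval of $I$ on which $X_i$ has that sign and which $X_{i+1}$ maps onto $[-1,1]$. On this subinterval $|Z'|\le4/P$, so it is good at stage $i+1$. Moreover $|\psi(X_i)|\le1/30$ there, which forces $|X_i|\in[1/5,3/5]$.

Repeat this for $i=0,\dots,k_0+D$, choosing the sign $-\sigma_k$ at stage $k_0+k$, and take $\theta_\sigma$ in the last interval. The bound on $\xi_{\ell_i}$ follows from $|\xi_{\ell_i}|\le\epsilon_i(|X_i|+|Y_i|)$.
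\end{proof}

\subsubsection{Completion of the proof}
\emph{The forces.} Fix $k\le D$, and let $\ell_\star=\ell_{k_0+k}$. We define a reference path $\bar u$, with $\bar u_0=\bar u_{-1}=0$, whose extrapolation equals $m_\ell$ for $\ell<\ell_\star$ and equals $3R\epsilon$ at $\ell_\star$. For $\ell>\ell_\star$ we set $\bar u_\ell=-R\epsilon$. Write $m'_\ell$ for the extrapolation of $\bar u$ at step $\ell$.

For $\ell\le\ell_\star$, the value $\bar u_\ell=(m'_\ell+\beta_\ell\bar u_{\ell-1})/(1+\beta_\ell)$ is a convex combination. Hence $-R\epsilon\le\bar u_\ell\le3R\epsilon$, and $m_\ell'\le-R\epsilon$ for $\ell>\ell_\star$. Also $\bar u_\ell=R\epsilon_0$ for $1\le\ell<\ell_0$. Set $f_{-1}=0$ and
\[
f_\ell=\bar u_{\ell+1}-\phi(m'_\ell)+\iota_\ell\mathbf 1_{\{\ell<\ell_\star\}},\qquad o_{jk}=-\frac{f_j-f_{j-1}}{2w}.
\]
Then $o_{jk}=O(L^{-4})$, and $o_{jk}=0$ for $j\notin\mathcal J$.

Let $t^0$ solve $t^0_{\ell+1}=\hat t^0_\ell+L^{-2}$, starting from rest at zero. For $\ell<L$, the numbers $\hat t^0_\ell$ lie in $[0,1]$ and increase by at least $L^{-2}$ per step. Put $\vartheta_j=\hat t_j^0-L^{-2}/2$.

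\medskip\noindent\emph{The function.} In the variables $q=(u,t,v-v_0)$, define
\begin{align*}
F_{k,\theta}={}&\tfrac13(-u)_+^2+\tfrac w2u^2-\theta u-L^{-2}t+\tfrac13(-v)_+^2+L^{-2}(v-v_0)\\
&+\frac w2\sum_{j\in\mathcal J}\Big[(t-\vartheta_j+u+o_{jk})_+^2+(t-\vartheta_j-u-o_{jk})_+^2\Big]\\
&+\frac{\delta w}2\big(u-3R\epsilon+L^{-11}v\big)_+^2.
\end{align*}
This has the form \eqref{prog}, with $r=3$, $\kappa=w$ and $J=2|\mathcal J|+3$. We call the last term the \emph{readout}.

\medskip\noindent\emph{The run.} Take $\theta=\theta_\sigma$ from Lemma \ref{lem:reg}. We show by induction on $\ell<L$ that
\begin{equation}\label{boot}
\hat u_\ell=O(\epsilon),\qquad\hat t_\ell-\hat t^0_\ell=O(L^{-3}),\qquad|\hat v_\ell|\le C_1.
\end{equation}
Suppose that \eqref{boot} holds up to the current step. Then at step $\ell$ both terms of the pair $j$ are active if $j\le\ell$, and neither is active if $j>\ell$. The pairs exert a force of size at most $4Lw$ on $t$. Its accumulated effect is $O(L^3w)=O(L^{-3})$, which preserves the second bound in \eqref{boot}. Apart from the readout, the register obeys
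\[
u_{\ell+1}=\phi(\hat u_\ell)+f_\ell+\theta-\chi_\ell\hat u_\ell.
\]
Let $\xi=u-\bar u$. There are three phases.

For $\ell<\ell_\star$, $\xi$ obeys \eqref{reg} as long as the readout is inactive. Lemma \ref{lem:reg} gives $\hat u_\ell\le(2R+P)\epsilon$, while $L^{-11}\hat v_\ell=O(\epsilon/L)$. So the readout does stay inactive.

At step $\ell_\star$, the argument of the readout is $\hat\xi_{\ell_\star}+O(\epsilon/L)$. If $\sigma_k=+1$, it is negative and the ball receives no kick. If $\sigma_k=-1$, the ball receives the kick
\[
\nu=\delta wL^{-11}\big(\hat\xi_{\ell_\star}+O(\epsilon/L)\big)\in[\delta/6,\delta]\cdot L^{-27}.
\]
In both cases the readout exerts a force $O(w\epsilon)$ on $u$, and $|\xi_{\ell_\star}|,|\xi_{\ell_\star+1}|\le\epsilon$.

For $\ell>\ell_\star$, we have $m'_\ell\le-R\epsilon$. As long as $|\hat\xi_\ell|<R\epsilon$, the readout is inactive and $\xi_{\ell+1}=\hat\xi_\ell/3+O(\epsilon/L^2)$. Since $|\hat\xi_\ell|\le3\max(|\xi_\ell|,|\xi_{\ell-1}|)$, we get $|\xi_\ell|\le2\epsilon$ and $|\hat\xi_\ell|\le6\epsilon<R\epsilon$ up to time $L$.

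Thus the first bound in \eqref{boot} is preserved in all three phases. The ball follows exactly the recursion of Lemma \ref{lem:ball}, which gives the third bound. This closes the induction.

\medskip\noindent\emph{Verification of H\ref{HC}.} Set $\gamma=c_1\delta/12$ and $q_\star=(0,\,t_L^0,\,v_L^0-v_0-\gamma)$. Lemma \ref{lem:ball} gives $\sigma_k(q_L^3-q_\star^3)\ge\gamma$, and the other two coordinates are within $O(L^{-3})$ of those of $q_\star$. This is part (3).

Let $\varrho\ge C/L$. The wall for $v$ has argument at most $C_1/L$, and all the other terms have arguments $\langle e_j,\hat q_\ell\rangle+b_{jk}=O(L^{-3})$. Together with \eqref{boot}, this gives part (2) with constant $\omega$.

The two walls have orthogonal directions of squared norm $2/3$ and bounded offsets that do not depend on $k$. The remaining directions and offsets are $O(L^{-3})$, and $J,D\le L$. Also $\|g\|=O(L^{-2})$ and $|\theta_\sigma|\le\epsilon_0\le L^{-10}/d^2\le\varrho\sqrt\kappa/d^2$. This gives part (1) with a constant $C_0$.

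Finally, apply Theorem \ref{thm:gen} with $\varrho=4\lambda/\tau$. The range of $\lambda$ ensures that $\varrho\ge C/L$ and that $\varrho^2(J+3)$ is small enough. Since $D\asymp\min(L,d)$, the theorem follows. \qed

\end{document}
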